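\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LCL}{L_{\mathrm{CL}}}

\title{Average power of composite likelihood information criteria\\
under local alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two nested models that differ by $m$ parameters, Ng and Joe showed that
the composite likelihood version of AIC asymptotically overfits at least as
often as AIC. Under local alternatives, either criterion can have more power
to choose the bigger model, according to the direction. We prove that the two
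are ordered once the direction is averaged out. For every regular composite
likelihood and every noncentrality $\Delta^2\ge m$, the average power of the
composite criterion is at most the power of AIC. Equality requires an efficient
estimator and equal weights in the null law of the likelihood ratio. The best
threshold lies between $m-4$ and $m$, and exceeds $m-1$ for large $m$. For other
penalty factors, the threshold is found up to an additive constant. The proof
rests on a new inequality for quadratic forms in a Gaussian vector whose mean
is uniform on a sphere.
\end{abstract}

\section{Introduction}

A composite likelihood replaces an intractable joint density by a product of
low-dimensional ones; a survey is given by Varin \textit{et al.}\ \cite{VRF}.
Models fitted in this way are usually compared with CLAIC (Varin and Vidoni
\cite{VV}) or CLBIC (Gao and Song \cite{GS}), the analogues of the Akaike and
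Bayesian information criteria, AIC and BIC.

Ng and Joe \cite[Theorem 3.1]{NJ} studied these criteria for two nested
models. When the smaller model is true, they proved that CLAIC retains it with
a limiting probability no larger than that of AIC. Under alternatives at
distance $n^{-1/2}$, their theorem states that the limiting probability lies
in $(0,1)$, and it makes no comparison with AIC. Their simulations show that
either criterion can be the more powerful, and they ask for conditions under
which CLAIC is. Batram and Bauer \cite{BB} give a later review and simulation
study. We know of no general ordering of the two criteria under local
alternatives.

We obtain such an ordering. Let $m$ be the number of additional parameters and
$\Delta^2$ the noncentrality of the full likelihood ratio statistic. On every
contour with $\Delta^2\ge m$, CLAIC selects the smaller model at least as often
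as AIC, on average over the contour. So its extra overfitting is not repaid by
extra average power. For large $m$, no smaller integer threshold is valid. We
also show that at distance $(\log n/n)^{1/2}$ the CLBIC decision obeys a
zero--one law off an ellipsoid, which corrects part (4) of the theorem of Ng
and Joe.

The comparison under the smaller model is an inequality for weighted sums of
central chi-square variables. Such inequalities are due to Bock \textit{et al.}\
\cite{BDHP}, Diaconis and Perlman \cite{DP}, Bakirov \cite{Ba}, Sz\'ekely and
Bakirov \cite{SB}, Roosta-Khorasani and Sz\'ekely \cite{RS}, and Hallman
\cite{Ha}. Our problem is noncentral and is not covered by them, but we borrow
three ideas. These are the study of stationarity conditions at extremal
weights \cite{SB,NJ}, the factorization into a radial part and a Dirichlet
average followed by a sign-change argument \cite{DP}, and the splitting of
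each summand into many small ones \cite{Ha}. The new steps are a convexity
property of the derivatives with respect to the weights (Lemma \ref{convex}),
and its use with a non-local change of one weight (Lemma \ref{key}).

Section \ref{sec-clic} fixes the notation and Section \ref{sec-main} states
the results. Section \ref{sec-ex} treats a Gaussian cluster model, which is
also used to prove sharpness. Section \ref{sec-disc} discusses what remains
open. All proofs are in Appendix \ref{app}.

\section{Composite likelihood and information criteria}\label{sec-clic}

\subsection{Model}

The observations are independent random vectors $Y_1,\ldots,Y_n$ with
covariates $x_1,\ldots,x_n$. Model 2 has density $f(y;x,\gamma)$, where
$\gamma=(\theta,\zeta)$ and $\zeta\in\mathbb R^m$. Model 1 is the submodel
$\zeta=0$. The data come from model 2 with parameter
$\gamma_n=(\theta_n,\zeta_n)\to\gamma^*=(\theta^*,0)$. The Fisher information
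per observation at $\gamma^*$ is denoted by $\mathcal I$.

\subsection{Composite likelihood}

For a collection $\mathcal S$ of margins with densities $f_s$ and weights
$w_s>0$, put
\[
\LCL(\gamma)=\sum_{i=1}^n\sum_{s\in\mathcal S}w_s\log f_s(Y_{i,s};x_i,\gamma).
\]
Let $H$ be the limit of the negative Hessian of $\LCL/n$ at $\gamma^*$, and
$J$ the limiting covariance matrix of $n^{-1/2}\partial\LCL/\partial\gamma$.
Three $m\times m$ matrices govern the comparison:
\[
S=\{(H^{-1})_{\zeta\zeta}\}^{-1},\qquad
V=(H^{-1}JH^{-1})_{\zeta\zeta},\qquad
V_0=(\mathcal I^{-1})_{\zeta\zeta}.
\]
Here $V$ and $V_0$ are the asymptotic covariance matrices of the composite and
full likelihood estimators of $\zeta$, and $V-V_0$ is nonnegative definite.
We call the composite likelihood \emph{efficient} if $V=V_0$. The eigenvalues
of $SV$ are written $\lambda_1,\ldots,\lambda_m$. They are the weights of the
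$\chi^2_1$ variables in the null limit of the likelihood ratio statistic, as
in \cite{NJ}.

\subsection{Information criteria}

The criterion with penalty factor $c$ chooses the model with the smaller
value of
\begin{equation}\label{crit}
-2\max\LCL+c\,\tr(\hat J\hat H^{-1}),
\end{equation}
where the maximum and the estimates $\hat H,\hat J$ are computed within each
model. CLAIC has $c=2$ and CLBIC has $c=\log n$. For the full likelihood, the
trace is replaced by the number of parameters, giving AIC and BIC. We write
$P_1$ for the probability of choosing model 1, and call $1-P_1$ the power.

\section{Main theorems}\label{sec-main}

Assumptions A1--A3 of Appendix \ref{ass} are in force throughout. We first
record the limits to be compared. They follow from the usual quadratic
expansion, which is also used in \cite{NJ}.

\begin{proposition}[Limiting selection probabilities]\label{limit}
Let $\zeta_n=\eps n^{-1/2}$ and $\Delta^2=\eps^TV_0^{-1}\eps$. For fixed $c>0$,
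the probability that \eqref{crit} chooses model 1 tends to
\[
C_c(\eps)=P\{X^TSX<c\,\tr(SV)\},\qquad X\sim N(\eps,V).
\]
For the full likelihood, the limit is $C^0_c(\Delta)=P\{\chi^2_m(\Delta^2)<cm\}$.
\end{proposition}

The limiting power of AIC is thus constant on each ellipsoid
$\eps^TV_0^{-1}\eps=\Delta^2$. With $u$ uniform on the unit sphere of
$\mathbb R^m$, define the average of $C_c$ over this ellipsoid by
\[
\bar C_c(\Delta)=\E\,C_c(\Delta V_0^{1/2}u).
\]
This average is unchanged by a linear reparametrization of $\zeta$. In this
notation, Ng and Joe \cite[Theorem 3.1(2) and Lemma A.1(2)]{NJ} proved that
\begin{equation}\label{null}
\bar C_2(0)\le C_2^0(0),\quad\text{with equality if and only if }
\lambda_1=\cdots=\lambda_m.
\end{equation}
The weak inequality also follows from Bakirov \cite{Ba}. Our main theorem
carries the comparison to $\Delta>0$.

\begin{theorem}\label{main}
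For every $m\ge1$ and every composite likelihood, the following hold.
\begin{enumerate}
\item[(1)] If $\Delta^2\ge m$, then
\[
\bar C_2(\Delta)\ge C^0_2(\Delta).
\]
That is, the average limiting power of CLAIC is at most the limiting power of
AIC. Equality holds if and only if $V=V_0$ and $\lambda_1=\cdots=\lambda_m$.

\item[(2)] If $V=V_0$ and the $\lambda_j$ are not all equal, there is a number
$\Delta_*\in(0,\sqrt m)$ such that $\bar C_2(\Delta)-C_2^0(\Delta)$ is negative
for $0\le\Delta<\Delta_*$ and positive for $\Delta>\Delta_*$.

\item[(3)] Let $\zeta_n=\eps(\log n/n)^{1/2}$ with $\eps\ne0$. Then
$P_1^{\mathrm{CLAIC}}\to0$, and
\[
P_1^{\mathrm{CLBIC}}\to
\begin{cases}1,&\eps^TS\eps<\tr(SV),\\ 0,&\eps^TS\eps>\tr(SV).\end{cases}
\]
\end{enumerate}
\end{theorem}

When the $\lambda_j$ are not all equal, \eqref{null} and part (1) show that
CLAIC makes more errors of both kinds than AIC. Part (1) does not follow from
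Wald's theorem \cite{Wa} on the best average power of the likelihood ratio
test, because that theorem compares tests of the same size. Viewed as a test,
CLAIC can have size arbitrarily close to $P(\chi_1^2>2)\approx0.157$ for every
$m$, whereas the size $P(\chi^2_m>2m)$ of AIC is exponentially small in $m$.

The range $\Delta^2\ge m$ has a predictive meaning. To first order, the
Kullback--Leibler risk of the maximum likelihood fit, multiplied by $2n$, is
$\dim\theta+\Delta^2$ for model 1 and $\dim\theta+m$ for model 2; see Claeskens
and Hjort \cite[Chapter 5]{CH} for calculations of this kind. Part (1)
therefore covers every contour on which the bigger model is worth fitting.

Part (2) extends \eqref{null} to an interval of alternatives for efficient
composite likelihoods, and shows that the ordering reverses exactly once.
Part (3) is elementary. It is included because \cite[Theorem 3.1(4)]{NJ}
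asserts a limit in $(0,1)$, which can occur only when $\eps^TS\eps=\tr(SV)$.

We next consider sharpness and other penalty factors. Let $\tau_m(c)$ be the
infimum of the numbers $t\ge0$ such that $\bar C_c(\Delta)\ge C_c^0(\Delta)$
whenever $\Delta^2\ge t$, for all models with $\dim\zeta=m$ and all composite
likelihoods satisfying A1--A3.

\begin{theorem}\label{sharp}
Let $m\ge2$.
\begin{enumerate}
\item[(1)] For every $c>1$,
\[
(c-1)m-6+\frac4c\ \le\ \tau_m(c)\ \le\ (c-1)m+\frac{2(c-1)^2}{c}.
\]
\item[(2)] For the AIC penalty, $m-4\le\tau_m(2)\le m$, and
$\liminf_{m\to\infty}\{\tau_m(2)-m\}\ge-2/3$.
\end{enumerate}
\end{theorem}

In particular, for all large $m$, Theorem \ref{main}(1) becomes false if
$\Delta^2\ge m$ is replaced by $\Delta^2\ge m-1$.

\section{A Gaussian cluster example}\label{sec-ex}

Let each observation consist of one $N(\theta,1)$ coordinate and $m$ normal
pairs, all mutually independent. Both members of pair $j$ have mean $\zeta_j$
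and variance 1, and their correlation $\kappa_j\in(-1,1)$ is known. Take the
composite likelihood formed from all univariate margins with unit weights.
It is quadratic in $\gamma$, A1--A3 hold, and
\[
S=2I_m,\qquad V=V_0=\diag\{(1+\kappa_j)/2\},\qquad \lambda_j=1+\kappa_j.
\]
Hence every positive vector of eigenvalues occurs, up to scale, for an
efficient composite likelihood.

For $m=2$, in the limit $\lambda_2/\lambda_1\to0$, the probabilities of
choosing model 1 at $\Delta=0$ are about $0.84$ for CLAIC and $0.86$ for AIC.
At $\Delta^2=2$, the averaged probabilities are about $0.66$ and $0.61$.

The example also shows that the averaging in Theorem \ref{main}(1) cannot be
dropped, however large the threshold. Suppose that $\lambda_1$ exceeds the mean
$\bar\lambda$ of the eigenvalues, and that $\eps$ lies on the first axis. With
$a=(2m\bar\lambda/\lambda_1)^{1/2}<\sqrt{2m}$, we have
\[
C_2(\eps)\le P\{|N(\Delta,1)|<a\}\le e^{-\Delta^2/2+a\Delta}.
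\]
On the other hand, $C_2^0(\Delta)$ is at least a constant multiple of
$e^{-\Delta^2/2+a'\Delta}$ for each $a'<\sqrt{2m}$. So CLAIC is more powerful
than AIC in this direction for all large $\Delta$.

\section{Discussion}\label{sec-disc}

Once $\Delta^2\ge m$, any gain of CLAIC over AIC in some directions is
outweighed by its losses in others. The proofs use only A1--A3, so they apply
equally to composite conditional likelihoods that satisfy these assumptions.

We have not determined $\tau_m(2)$ exactly. The calculation in Appendix
\ref{pf-sharp} suggests that $\tau_m(2)-m\to-2/3$, but only the lower bound is
proved. The results also require model 2 to be correctly specified, and they
do not address selection among more than two models.

\appendix
\section{Proofs}\label{app}

\subsection{Assumptions}\label{ass}

We assume the standard first-order behavior of the composite likelihood along
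the sequences $\gamma_n\to\gamma^*$ under consideration.

\medskip\noindent
A1: The point $\gamma^*$ is interior, and $\LCL$ is twice continuously
differentiable near it. The maximizers of $\LCL$ in both models converge in
probability to $\gamma^*$.

\medskip\noindent
A2: The matrices $H$ and $J$ are positive definite, and
$n^{-1/2}\partial\LCL(\gamma_n)/\partial\gamma\to N(0,J)$ in law. The negative
Hessian of $\LCL/n$ converges in probability to $H$, uniformly on any sequence
of neighborhoods shrinking to $\gamma^*$. The estimates in \eqref{crit} converge
in probability to $H,J$ for model 2, and to $H_{\theta\theta},J_{\theta\theta}$
for model 1.

\medskip\noindent
A3: The full likelihood satisfies A1 and A2 with both matrices equal to
$\mathcal I$, and $\mathcal I-HJ^{-1}H$ is nonnegative definite.

\medskip\noindent
The last condition is the information inequality. It holds when unbiasedness
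of the composite score can be differentiated under the integral sign, since
$H$ is then the limiting covariance of the composite and full scores.

\subsection{Proof of Proposition \ref{limit}}

Let $\hat\gamma=(\hat\theta,\hat\zeta)$ be the maximizer in model 2. Expanding
the score gives $n^{1/2}(\hat\zeta-\zeta_n)\to N(0,V)$ in law. Uniformly on
shrinking neighborhoods of $\gamma^*$,
\[
2\{\LCL(\hat\gamma)-\LCL(\gamma)\}
=\{1+o_p(1)\}\,n(\gamma-\hat\gamma)^TH(\gamma-\hat\gamma).
\]
Minimizing over $\gamma=(\theta,0)$ shows that the difference LR of the two
maximized log-likelihoods satisfies
\begin{equation}\label{LR}
2\,\mathrm{LR}=\{1+o_p(1)\}\,n\hat\zeta^TS\hat\zeta.
\end{equation}
Block inversion gives
$H^{-1}-\diag(H_{\theta\theta}^{-1},0)=H^{-1}\diag(0,S)H^{-1}$. Multiplying by
$J$ and taking traces, we see that the difference of the traces in
\eqref{crit} converges in probability to $\tr(SV)$. This gives $C_c(\eps)$.
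For the full likelihood, $V=V_0$ and $S=V_0^{-1}$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf-main}

We begin with a reduction that is valid for every $c>0$. Let $Z\sim N(0,I_m)$
and put
\[
\Lambda=\frac{m\,V^{1/2}SV^{1/2}}{\tr(SV)},\qquad K=V^{-1/2}V_0^{1/2},\qquad
\phi(\delta)=P\{(Z+\delta)^T\Lambda(Z+\delta)<cm\}.
\]
Then $\bar C_c(\Delta)=\E\phi(\Delta Ku)$, and $\|K\|\le1$ by A3. The function
$\phi$ is continuous and even. It is log-concave, being a convolution of
log-concave functions (Pr\'ekopa \cite{Pr}). So the sets
$D_t=\{v:\phi(\Delta v)\ge t\}$ are closed, convex and symmetric about the origin.

Fefferman, Jodeit and Perlman \cite{FJP} proved that $P(u\in KD)\le P(u\in D)$
for every closed, convex, origin-symmetric set $D$ and every matrix $K$ with
$\|K\|\le1$. Take $D=K^{-1}D_t$ and integrate over $t$ to get
\begin{equation}\label{contract}
\bar C_c(\Delta)\ge\E\phi(\Delta u),\quad\text{with equality if }V=V_0.
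\end{equation}

Suppose that the $\lambda_j$ are equal, as they always are when $m=1$. Then
$\Lambda=I_m$, the right side of \eqref{contract} is $C_c^0(\Delta)$, and
$\phi$ is strictly decreasing in $|\delta|$. If $V\ne V_0$, then $|Ku|<1$
almost surely, so \eqref{contract} is strict for $\Delta>0$.

From now on $m\ge2$. The following notation is used in the rest of the paper:
\[
N=m/2\ge1,\qquad \mu=\Delta^2/2,\qquad x=cN,\qquad
R\sim\tfrac12\chi^2_m(\Delta^2),\qquad G(w)=P(wR<x).
\]
For an integer $q\ge2$, let $\Omega_q=\{\omega\in[0,\infty)^q:\sum\omega_i=q\}$.
For $\omega\in\Omega_q$, put
\[
W=\sum_{i=1}^q\omega_iB_i,\qquad
(B_1,\ldots,B_q)\sim\mathrm{Dirichlet}(N/q,\ldots,N/q).
\]
Note that $\E W=1$, and that $W=1$ when $\omega=\mathbf1=(1,\ldots,1)$.

The vector $Z+\Delta u$ is spherically symmetric, and half its squared length
has the law of $R$. Its direction is uniform and independent of its length.
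The squared coordinates of a uniform direction are
$\mathrm{Dirichlet}(1/2,\ldots,1/2)$. Hence, with $q=m$ and
$\omega_j=m\lambda_j/\sum_i\lambda_i$,
\begin{equation}\label{reduce}
\E\phi(\Delta u)=\E G(W),\qquad C_c^0(\Delta)=G(1).
\end{equation}

\textit{Proof of} (1). Equal eigenvalues were treated above. Otherwise
$\omega\ne\mathbf1$, and Lemma \ref{key}(b) gives $\E G(W)>G(1)$. Combine this
with \eqref{contract} and \eqref{reduce}.

\textit{Proof of} (2). The difference equals $\E G(W)-G(1)$, which is
continuous in $\mu$. It is negative at $\mu=0$ by \eqref{null}, and positive at
$\mu=N$ by part (1). By Lemma \ref{cross}, it is positive after its first zero.

\textit{Proof of} (3). By \eqref{LR}, $2\,\mathrm{LR}/\log n\to\eps^TS\eps>0$
in probability. The difference of the penalties, divided by $\log n$, tends in
probability to $0$ for CLAIC and to $\tr(SV)$ for CLBIC. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{pf-sharp}

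The upper bounds follow from \eqref{contract}, \eqref{reduce} and Lemma
\ref{key}. For a lower bound, it suffices to find $\omega\in\Omega_m$ with
$\E G(W)<G(1)$. Indeed, by continuity such an $\omega$ can be taken positive,
and it is then realized in Section \ref{sec-ex} with $V=V_0$.

Write the density of $R$ as $r^{N-1}\rho(r)$, and define
\begin{equation}\label{defk}
\eta=-\rho'/\rho,\qquad h=1-\eta,\qquad
k(w)=-G'(w)=r^{N+1}\rho(r)/x,\quad\text{where } r=x/w.
\end{equation}
The properties of $h$ that we need are in Lemma \ref{bessel}. For
$\ell=\log k$, we have
\begin{equation}\label{ell}
\ell'(w)=\frac{r\eta(r)-N-1}{w},\qquad
\ell''(w)=\frac{N+1-2r\eta(r)-r^2\eta'(r)}{w^2}.
\end{equation}

\textit{Proof of} (1). Take $\mu=(c-1)N-3+2/c$. We may assume $\mu>0$, since
otherwise there is nothing to prove. Then $h_1=1-(N+1)/x$ is positive, and
\eqref{amos} gives
\[
xh(x)^2+(N-1)h(x)<\mu<\mu+2/x=xh_1^2+(N-1)h_1.
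\]
Thus $h(x)<h_1$. By \eqref{ell}, this means $\ell'(1)>0$, that is, $G''(1)<0$.
So $G$ is strictly concave near 1, and $\E G(W)<G(1)$ for every
$\omega\ne\mathbf1$ close enough to $\mathbf1$.

\textit{Proof of} (2). The bound $m-4$ is the case $c=2$ of (1). For the last
assertion, fix $\alpha>2/3$, take $x=2N$ and $\mu=N-\alpha/2$, and let
$N\to\infty$.

We have $0<h<1$. Uniformly for $r=2N+O(1)$, \eqref{amos} gives $h=1/2+O(1/N)$.
Differentiating \eqref{riccati} gives $rh''+(N+1+2rh)h'+h^2=0$. Since
$rh''=O(1/N)$, it follows that $Nh'\to-1/12$. Substituting this in
\eqref{riccati} yields $3N\{h(x)-1/2\}\to1/6-\alpha/2$. By \eqref{ell},
\[
\ell'(1)\to\ell_1:=\frac\alpha3-\frac{10}9,\qquad
\frac1N\ell''(1+v/N)\to-\frac43,
\]
locally uniformly in $v$. Therefore, also locally uniformly,
\[
g_N(v):=N\Bigl\{\frac{k(1+v/N)}{k(1)}-1\Bigr\}\to\ell_1v-\frac23v^2.
\]

We claim that $|g_N(v)|\le C(1+v^2)$ on $[-N,1]$, with $C$ independent of $N$.
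Since $\eta$ is increasing, \eqref{ell} shows that $k$ is unimodal. The limits
above place its mode at $1+O(1/N)$, so $g_N\le C$. For $v\ge-N/2$, the lower
bound follows from $g_N(v)\ge N\{\ell(1+v/N)-\ell(1)\}$, because $\ell''=O(N)$
on $[1/2,2]$. For $v<-N/2$, we have $g_N(v)\ge-N\ge-4v^2$.

Now let $\omega$ have $m-1$ entries equal to $m/(m-1)$ and last entry 0. Then
$\xi_N=N(W-1)=N(1-mB_m)/(m-1)$ converges in law to $\xi=(1-\chi^2_1)/2$. Each
of its absolute moments is bounded in $N$, since
$\E(mB_m)^j\le\E(\chi_1^2)^j$. As $\E\xi_N=0$, $\E\xi^2=1/2$ and $\E\xi^3=-1$,
\[
\frac{N^2}{k(1)}\{\E G(W)-G(1)\}=-\E\int_0^{\xi_N}g_N(v)\,dv
\to-\frac{\ell_1}4-\frac29=-\frac{\alpha-2/3}{12}<0.
\]
Hence $\tau_m(2)\ge m-\alpha$ for all large $m$. \qed

\subsection{Technical lemmas}

We keep the notation of Appendix \ref{pf-main} and \eqref{defk}. Except in
Lemma \ref{cross}, we assume $\mu>0$.

\begin{lemma}[Single crossing]\label{cross}
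Fix $x$ and $\omega\ne\mathbf1$, and put $D(\mu)=\E G(W)-G(1)$. If
$0\le\mu<\mu'$ and $D(\mu)\ge0$, then $D(\mu')>0$.
\end{lemma}

\begin{proof}
We have $D(\mu)=\E_\mu\psi(R)$, where $\psi(r)=P(rW<x)-1\{r<x\}$. This function
is nonpositive for $r<x$ and nonnegative for $r>x$. It is positive just to the
right of $x$, because $P(W<1)>0$. The ratio $L$ of the noncentral chi-square
densities for $\mu'$ and $\mu$ is strictly increasing. Hence
\[
D(\mu')-L(x)D(\mu)=\E_\mu[\psi(R)\{L(R)-L(x)\}]>0.\qedhere
\]
\end{proof}

\begin{lemma}[The radial density]\label{bessel}
(1) There are numbers $z_j>0$ such that
\begin{equation}\label{product}
\rho(r)=\rho(0)e^{-r}\prod_{j\ge1}(1+r/z_j),\qquad
h(r)=\sum_{j\ge1}\frac1{r+z_j}.
\end{equation}
In particular, $h$ is positive, decreasing and convex, $h(\infty)=0$,
$-h'<h/r$ and $h''<2h/r^2$. Moreover, $h(0)=\mu/N$, and for $r>0$,
\begin{gather}
r(h'+h^2)+Nh=\mu,\label{riccati}\\
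rh^2+(N-1)h<\mu<rh^2+Nh.\label{amos}
\end{gather}
(2) If $\mu=N$, then for all $r\ge0$,
\[
\eta(r)\le\frac12+\frac{r-2N-1/2}{12N}.
\]
\end{lemma}

\begin{proof}
(1) We have $\rho(r)=e^{-\mu-r}U(r)$, where
$U(r)=\sum_{j\ge0}(\mu r)^j/\{j!\,\Gamma(N+j)\}$. Formula \eqref{product} is the
classical product expansion of the Bessel function of order $N-1$ (Watson
\cite[Section 15.41]{Wat}); its positive zeros are $2(\mu z_j)^{1/2}$. The
series satisfies $rU''+NU'=\mu U$, and $h=U'/U$. This gives \eqref{riccati}
and the value of $h(0)$. Then \eqref{amos} follows from $-h<rh'<0$.

(2) We must show that $h\ge L$, where $L(r)=1/2-(r-2N-1/2)/(12N)$. The
difference $h-L$ is positive at 0 and tends to infinity with $r$. Suppose it
has a negative minimum at some $r>0$. At that point $h'=-1/(12N)$ and $0<h<L$.
Write $L(r)=(1+t)/2$, so that $t>-1$ and $r=2N+1/2-6Nt$. By \eqref{riccati},
\[
0<r\Bigl(L^2-\frac1{12N}\Bigr)+NL-N
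=-\frac{Nt^2(5+3t)}2+\frac{t^2}8+\frac{3t}4-\frac1{24}-\frac1{24N}.
\]
The right side is negative for $-1<t\le0$. For $t>0$, it is at most
$-2Nt^2+3t/4-1/(12N)$, which is negative because its discriminant is
$9/16-2/3<0$. This is a contradiction.
\end{proof}

By \eqref{product}, $\rho$ and $\rho'$ decay exponentially. It follows from
\eqref{defk} that $G$ is continuously differentiable on $[0,\infty)$, with
$k(0)=0$. It also follows that $k(w)$ and $wk(w)$ are bounded and Lipschitz,
and that $w\{wk(w)\}'$ is bounded.

Let $T\sim\mathrm{Beta}(1,N)$ be independent of the other variables. For
$b\ge0$ and $r>0$, define
\[
M_b(r)=\frac{\E\,k\{(1-T)w+Tb\}}{wk(w)},\qquad w=x/r.
\]

\begin{lemma}[Convexity]\label{convex}
Let $0\le b<1$. Then $M_b$ is convex on $(0,\infty)$, and for $0<r\le x$,
\begin{equation}\label{Mlow}
\log M_b(r)\ge1-b-\frac{x-br}{N+b}\,\eta\Bigl(r+\frac{x-br}{N+2b}\Bigr).
\end{equation}
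\end{lemma}

\begin{proof}
Since $M_b(r)$ is continuous in $b$, we may assume $b>0$. Put
$w'=(1-T)w+Tb$ and $s=x/b$, and substitute $t=Tb/w'$. Then
\[
1-t=(1-T)w/w',\qquad dt/dT=bw/w'^2,\qquad x/w'=(1-t)r+ts.
\]
As $k(w')=x^N(w')^{-N-1}\rho(x/w')$ and $wk(w)=r^N\rho(r)$, we obtain
\begin{equation}\label{Mint}
M_b(r)=\frac Nb\int_0^1(1-t)^{N-1}\frac{\rho\{(1-t)r+ts\}}{\rho(r)}\,dt.
\end{equation}
By \eqref{product}, the ratio in the integrand equals
\[
e^{t(r-s)}\prod_{j\ge1}\Bigl(1-t+t\,\frac{s+z_j}{r+z_j}\Bigr).
\]
Each factor in the product is a sum of two log-convex functions of $r$, and so
is log-convex. The ratio is therefore log-convex, and $M_b$ is convex.

For \eqref{Mlow}, put $\beta=N/b$ and $d=s-r>0$. Regard \eqref{Mint} as an
expectation under the density $\beta(1-t)^{\beta-1}$, under which $\log(1-t)$
has mean $-1/\beta$. Jensen's inequality and an integration by parts give
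\[
\log M_b(r)\ge-\frac{N-\beta}{\beta}-d\int_0^1(1-t)^\beta\eta(r+dt)\,\mathrm{d}t.
\]
Since $\eta$ is concave, the integral is at most
$(\beta+1)^{-1}\eta\{r+d/(\beta+2)\}$. Substituting the values of $\beta$ and
$d$ gives \eqref{Mlow}.
\end{proof}

\begin{lemma}[Conditions at a minimum]\label{kkt}
Let $\omega$ minimize $\E G(W)$ over $\Omega_q$. Put
\[
b_*=\min_i\omega_i,\qquad A(b)=\E\,k\{(1-T)W+Tb\},\qquad
\nu=\E\{Wk(W)\},\qquad \bar r=\frac{x\,\E k(W)}{\nu}.
\]
Then
\begin{equation}\label{kk1}
\frac{A(b_*)}\nu\le\frac{\bar r}x\le1,\quad
\text{with equality throughout if }b_*>0,
\end{equation}
and
\begin{equation}\label{kk2}
A(b)/\nu\ge M_b(\bar r),\qquad 0\le b<1.
\end{equation}
\end{lemma}

\begin{proof}
Weighting the law of $B=(B_1,\ldots,B_q)$ by $qB_i$ increases its $i$th
parameter by 1. The resulting law is that of $(1-T)B+Te_i$, where $e_i$ is the
$i$th unit vector. Hence, for arbitrary nonnegative weights,
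\begin{equation}\label{deriv}
\frac{\partial}{\partial\omega_i}\E G(W)=-\E\{B_ik(W)\}=-A(\omega_i)/q.
\end{equation}
At a minimum, shifting weight from a positive coordinate to any other
coordinate cannot decrease $\E G(W)$. So $A(\omega_i)$ has a common value over
the positive $\omega_i$, and $A(0)$ is at most this value if $b_*=0$. The
common value is $\nu$, because $\nu=q^{-1}\sum\omega_iA(\omega_i)$. Since
$\E k(W)=q^{-1}\sum A(\omega_i)$, \eqref{kk1} follows.

We have $W>0$ almost surely, so $\nu>0$. Under the probability measure with
density $Wk(W)/\nu$, the mean of $x/W$ is $\bar r$, and the mean of $M_b(x/W)$
is $A(b)/\nu$. Lemma \ref{convex} and Jensen's inequality give \eqref{kk2}.
\end{proof}

\begin{lemma}[Equal weights are extremal]\label{key}
We have $\E G(W)>G(1)$ for every $\omega\in\Omega_m\setminus\{\mathbf1\}$ in
each of the following cases:
\begin{enumerate}
\item[(a)] $c>1$ and $\mu\ge(c-1)N+(c-1)^2/c$;
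\item[(b)] $c=2$ and $\mu\ge N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $h_0=(c-1)/c$, the hypothesis reads $\mu\ge(x+c)h_0^2+Nh_0$. By
\eqref{amos}, $h(x+c)>h_0$, that is, $\eta(x+c)<1/c$.

Suppose that some $\omega\ne\mathbf1$ minimizes $\E G(W)$ over $\Omega_m$.
Then $b_*<1$. By \eqref{kk1}, either $b_*=0$ or $\bar r=x$, so
$x-b_*\bar r=x(1-b_*)$. Apply \eqref{Mlow} with $b=b_*$ and $r=\bar r$. The
argument of $\eta$ is at most $x+c$, and therefore
\[
\log M_{b_*}(\bar r)>(1-b_*)\Bigl(1-\frac N{N+b_*}\Bigr)\ge0.
\]
This contradicts \eqref{kk1} and \eqref{kk2}. So $\mathbf1$ is the only
minimizer on the compact set $\Omega_m$.

\medskip
(b) By Lemma \ref{cross}, we may take $\mu=N$. If $q$ is a multiple of $m$,
repeating each entry of a vector in $\Omega_m$ exactly $q/m$ times gives a
vector in $\Omega_q$ with the same law of $W$. It thus suffices to show that,
for fixed $N$ and all large $q$, the only minimizer over $\Omega_q$ is
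$\mathbf1$.

Suppose that $\omega\ne\mathbf1$ is a minimizer over $\Omega_q$. Use the
notation of Lemma \ref{kkt}, and put $y=x-\bar r\ge0$. We shall show that, for
large $q$, raising the smallest weight to $3/4$ and rescaling lowers $\E G(W)$.

\smallskip
\textit{Step 1: $y\le3/8$.} If $b_*>0$, then $y=0$. If $b_*=0$, then
\eqref{kk1}, \eqref{kk2}, \eqref{Mlow} and Lemma \ref{bessel}(2) give
\[
-\frac y{2N}\ge\log\frac{\bar r}{x}\ge\log M_0(\bar r)
\ge1-2\eta(2N-y+2)\ge-\frac{3/2-y}{6N}.
\]
Hence $y\le3/8$.

\smallskip
\textit{Step 2: a lower bound for $A$.} Let $0\le b<1$ satisfy $y\le4(1-b)$.
Then
\[
x-b\bar r=2N(1-b)+by\le2(1-b)(N+2b).
\]
By \eqref{Mlow} and Lemma \ref{bessel}(2),
\begin{align}
(N+b)\log M_b(\bar r)
&\ge(1-b)(N+b)-\{2N(1-b)+by\}\Bigl(\frac12+\frac{3/2-2b-y}{12N}\Bigr)\notag\\
&=(1-b)\Bigl(\frac{4b}3-\frac14\Bigr)-\frac{y(4b-1)}6
-\frac{yb(3/2-2b-y)}{12N}\notag\\
&\ge(1-b)\Bigl(\frac{4b}3-\frac14\Bigr)
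-y\Bigl(\frac{4b-1}6+\frac3{128}\Bigr).\label{poly}
\end{align}
The last step uses $b(3/2-2b)\le9/32$ and $N\ge1$.

If $b_*>0$, then $y=0$ and $M_{b_*}(\bar r)\le1$, so \eqref{poly} forces
$b_*\le3/16$. Thus $b_*<1/5$ in all cases.

By Step 1, \eqref{poly} applies to every $b\in[0,3/4]$. Put
$p(b)=\frac53(b-\frac15)(\frac34-b)$. The right side of \eqref{poly} is affine
in $y$, and its values at $y=0$ and $y=3/8$ are
\[
p(b)+\frac{b^2}3\qquad\text{and}\qquad
p(b)+\frac13\Bigl(b-\frac38\Bigr)^2+\frac7{1024}.
\]
Both are at least $p(b)$. Since $M_b-1\ge\log M_b$, \eqref{kk2} gives
\[
A(b)-\nu\ge\frac{\nu\,p(b)}{N+b},\qquad 0\le b\le3/4.
\]
The function $p$ is nonpositive on $[0,1/5]$, with integral $-41/1800$. It is
nonnegative on $[1/5,3/4]$, with integral $1331/28800$. As $N\le N+b\le7N/4$,
\begin{equation}\label{gain}
\int_{b_*}^{3/4}\{A(b)-\nu\}\,db
\ge\frac\nu N\Bigl(\frac47\cdot\frac{1331}{28800}-\frac{41}{1800}\Bigr)
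=\frac{61\,\nu}{16800\,N}.
\end{equation}

\smallskip
\textit{Step 3: $\nu$ is bounded below independently of $q$.} Define
$\pi_0>0$ by $2\pi_0=1-G(1)/G(1/2)$. By minimality,
\[
G(1/2)P(W\le1/2)\le\E G(W)\le G(1),
\]
so $P(W>1/2)\ge2\pi_0$. Markov's inequality gives $P(W>1/\pi_0)\le\pi_0$. Hence
\[
\nu\ge\nu_0:=\pi_0\min_{1/2\le w\le1/\pi_0}wk(w)>0.
\]

\smallskip
\textit{Step 4: a better weight vector.} In this step, the constants in
$O(\cdot)$ depend only on $N$. Label the weights so that $\omega_1=b_*$, and
let $W_b=W+(b-b_*)B_1$ for $b_*\le b\le3/4$. Then $\E|W_b-W|\le1/q$. By
\eqref{deriv} and the Lipschitz property of $k$,
\[
\frac d{db}\E G(W_b)=-\frac1q\,\E\,k\{(1-T)W_b+Tb\}=-\frac{A(b)}q+O(q^{-2}).
\]
Let $W'=W_{3/4}/\{1+(3/4-b_*)/q\}$; its weight vector lies in $\Omega_q$. The
function $t\mapsto G(e^{-t}w)$ has derivative $wk(w)$ at $t=0$, and its second
derivative is bounded uniformly in $t$ and $w$. Since $wk(w)$ is Lipschitz,
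\[
\E G(W')-\E G(W_{3/4})=(3/4-b_*)\nu/q+O(q^{-2}).
\]
Combining the last two displays with \eqref{gain} and Step 3, we get
\[
\E G(W')-\E G(W)=-\frac1q\int_{b_*}^{3/4}\{A(b)-\nu\}\,db+O(q^{-2})
\le-\frac{61\,\nu_0}{16800\,Nq}+O(q^{-2}).
\]
This is negative once $q$ exceeds a bound depending only on $N$, which
contradicts the minimality of $\omega$.
\end{proof}

\end{document}
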